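# Minimax Estimation of the Auxiliary Coefficient in Supervised Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised dictionary learning (SDL) with auxiliary covariates predicts a label from an $r$-dimensional compression of a $p$-dimensional signal and a few uncompressed covariates. We ask how accurately the coefficient $\Gamma$ of these covariates can be estimated, and whether one must learn the dictionary to do so. First, for binary labels, Gaussian codes, informative covariates and noise level $\sigma\le 1$, we show that the minimax squared error from $n$ samples has order
$$\min\{1,\ n^{-1}(1+p\sigma^4/n)^{K}\}$$
in both the filter-based and the feature-based model. Second, we determine the exponent: $K=r$ for the logistic link, but $K=2r$ for the probit link. In particular, $\Gamma$ is estimable in dimensions where no estimator correlates with the dictionary. Third, we obtain the same two rates for linear responses with non-Gaussian codes. The lower bounds follow from a general estimate on the information in a spiked Gram matrix.

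## 1. Introduction

Many classification problems have two kinds of input: a high-dimensional signal, such as an X-ray image, and a few covariates, such as age or body mass index. Lee, Lyu and Yao [LLY22] extended SDL to this setting. The signal is compressed by a dictionary of $r$ atoms, while the covariates enter the classifier directly with a coefficient $\Gamma$. This coefficient measures the association between the covariates and the label after adjusting for the signal, so it is often the quantity one wants to report.

The estimation theory for the weakly constrained models in [LLY22, Sec. 4.5] controls all parameters at once, including the $p\times n$ matrix of noiseless signals. With auxiliary covariates, it requires noise variance $\sigma^2=O(1/n)$. For the filter-based model it also requires $p<n$, and it gives error $O(\log n/\sqrt n)$ in the well-conditioned case. For the feature-based model the bound contains a regularization bias of constant order. It is not clear which of these restrictions matter for $\Gamma$ alone. We therefore ask:

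> *How well can the auxiliary coefficient be estimated, and is it necessary to learn the dictionary first?*

### 1.1. Contribution

1. (*Exact minimax rate.*) We determine the minimax risk up to constant factors, simultaneously in $n$, $p$ and $\sigma\le1$ (Theorem 4.1). It is the same for the filter-based and feature-based models. Root-$n$ estimation is possible exactly when $p\sigma^4=O(n)$.

2. (*Logistic versus probit.*) Consistent estimation is possible exactly when $p\sigma^4=o(n^{1+1/r})$ for the logistic link, and exactly when $p\sigma^4=o(n^{1+1/(2r)})$ for the probit link. Among the normal scale-mixture links we consider, only the probit has the slower rate. Linear responses show the same dichotomy, according to whether the response noise variance is known (Theorem 4.2).

3. (*Estimation without a dictionary.*) For the logistic link with $\sigma=1$ and $n\ll p\ll n^{1+1/r}$, the coefficient is consistently estimable although every estimate of an atom is asymptotically orthogonal to the dictionary (Proposition 4.4).

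4. (*A lower bound technique.*) We bound the information that a spiked Gram matrix carries about a perturbation lying several links away from the observed variables (Theorem 4.5). The bound is non-asymptotic and loses no logarithmic factors.

### 1.2. Related works

The generative models come from [LLY22] and are studied further in [LLY23]. Those works allow deterministic codes and several classes. Our classification result assumes Gaussian codes and two classes, but covers constant noise and arbitrary dimension, and includes a lower bound.

Inference in factor-augmented regression usually starts by estimating the factors [BN06]; see [FYZ24] for inference with weak factors. Our results extend below the threshold at which principal components carry information about the dictionary [Pau07].

The closest work in method is that of Kong and Valiant [KV18]. They estimate explained variance, and the optimal error of a logistic classifier, from $o(p)$ samples. They use unbiased estimates of quadratic forms in powers of the covariance, and they also prove lower bounds. Our moment estimates are a sample-split version of theirs. Their results concern unstructured covariances and a prescribed accuracy, and do not give rates governed by a rank. Chen, Liu and Mukherjee [CLM24] use Stein's lemma and moments for root-$n$ inference in generalized linear models, when the covariance is known or the sample covariance is invertible. Lu [Lu26] obtains polynomial minimax rates for linear functionals in linear models with $p$ proportional to $n$, using randomly oriented spikes for the lower bound. In our model that proportional regime is parametric, and the nontrivial rates occur beyond it.

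We also use several classical ideas. Logistic and probit links are known to differ in identifiability under Gaussian measurement error [Küc95]. Fitting a valid model to noisy moments is the principle of [WY20]. The determinant argument in Lemma A.3 is a quantitative form of degree counting for transfer functions [Kai80]. The proof of Theorem 4.5 is a conditional version of the Dyson–Schwinger method [Gui19]. We have not found the rates below, or the separation between the exponents $r$ and $2r$, in earlier work.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Phi$ for the standard normal distribution function, and $\mathrm{TV}$ for total variation distance. The integers $r,q\ge1$, the bound $L$ and the link are fixed. Unless stated otherwise, constants $C$ and those implicit in $\asymp$ depend only on these. Throughout,
$$t:=(1+p\sigma^4/n)^{1/2}.$$

## 2. Problem formulation and background

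### 2.1. Generative models

We observe $n$ independent copies of $(x,x',y)\in\mathbb R^p\times\mathbb R^q\times\mathbb R$. There is a latent code $h\in\mathbb R^r$, possibly correlated with $x'$, and
$$x=Wh+\sigma\varepsilon,\qquad 
a=\begin{cases}\beta^Th+\Gamma^Tx' & \text{(feature-based)},\\ \beta^TW^Tx+\Gamma^Tx' & \text{(filter-based)}.\end{cases}$$
Here $W\in\mathbb R^{p\times r}$ is the dictionary, and $\varepsilon\sim N(0,I_p)$ is independent of $(h,x')$. As in [LLY22], the noise level $\sigma$ is known. The response $y$ is generated from the activation $a$.

**A1** (Well-conditioned parameters). *The singular values of $W$, and the eigenvalues of the second moment matrix $\Sigma$ of $(h,x')$, lie in $[1/L,L]$. Also $\|\beta\|,\|\Gamma\|\le L$.*

For classification we make two further assumptions.

**A2** (Gaussian design and informative covariates). *We have $(h,x')\sim N(0,\Sigma)$ and $\|\mathbb E[ax']\|\ge 1/L$.*

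**A3** (Scale-mixture link). *We have $y=\mathbf 1(a+\sqrt\omega\, e>0)$, where $e\sim N(0,1)$ and $\omega>0$ are independent of each other and of $(h,x',\varepsilon)$. The law of $\omega$ is known, and $\mathbb E\,\omega^{-5/2}<\infty$.*

The link is then $g(a)=\mathbb E\,\Phi(a/\sqrt\omega)$. The probit link has $\omega\equiv1$. The logistic and Student links satisfy A3 with nonconstant $\omega$ [AM74]. The inequality in A2 says that the covariates, taken alone, are associated with the label.

We also consider the regression version of SDL from [LLY22, Sec. 2.4].

**A4** (Linear response). *We have $y=a+e$, where $e$ is independent of $(h,x',\varepsilon)$, $\mathbb Ee=0$ and $\mathbb Ee^4\le L$. The law of $(h,x')$ is arbitrary subject to $\mathbb E\|(h,x')\|^4\le L$.*

Assumption A4 allows nonnegative codes, binary covariates and an intercept. For each class of models, the minimax risk is
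$$\mathcal R=\inf_{\hat\Gamma}\ \sup\ \mathbb E\|\hat\Gamma-\Gamma\|^2.$$

### 2.2. Moments and a preliminary example

Put $z=(y,x')$, $\Xi=\mathbb E[xx^T]$ and $Q=\mathbb E[xz^T]$. Let $\iota=1$ in the feature-based model and $\iota=0$ in the filter-based model. Define
$$D=\Xi-\iota\sigma^2I_p,\qquad M_k=Q^TD^{k-1}Q\quad(k\ge1).$$
These matrices have size $q+1$, and $M_k$ can be estimated with error of order $t^k/\sqrt n$. The question is how many of them $\Gamma$ requires.

The following example suggests the answer. Take independent standard normal variables $\xi_0,\dots,\xi_r$ and codes $h_j=\xi_{j-1}-\theta_j\xi_j$. They form a path with $2r$ edges,
$$\xi_0 - h_1-\xi_1-\cdots-h_r-\xi_r .$$
If $x'=\xi_r$ and $a=\xi_0+\xi_r$, then $\Gamma=1+\prod_j\theta_j$ depends on the whole path. When $W^TW=I_r$, the moment $M_k$ involves only the first $k$ edges from each end, so the middle is first seen by $M_r$. With the probit link, a path attached to the label at only one end can already hide $\Gamma$, and its far end is first seen by $M_{2r}$. We will show that these are the worst cases.

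## 3. Algorithm

Let $\psi(z)=(zz^T,\ y\,x'^{\otimes3})$ for classification and $\psi(z)=zz^T$ for regression, regarded as vectors. Put $m=\mathbb E\psi(z)$.

The moments $m$ and $M_k$ depend on the model only through the *reduced parameter*
$$\vartheta=(W^TW,\Sigma,\beta,\Gamma),$$
to which we append $\mathbb Ee^2$ for regression. Let $\Theta$ be the compact set of reduced parameters allowed by A1 and, for classification, A2. For regression we require $\mathbb Ee^2\in[0,\sqrt L]$, or $\mathbb Ee^2=1$ if this is known. The dimension of $\Theta$ does not depend on $n$ or $p$.

**Algorithm 1** (Weighted moment matching).

1. Take disjoint batches $0,1,\dots,2r$, each of size $\lfloor n/(2r+1)\rfloor$.
2. For $j=0,1$, let $\hat Q_j$ be the average of $xz^T$ over batch $j$. For $j\ge2$, let $\hat D_j$ be the average of $xx^T-\iota\sigma^2I_p$ over batch $j$.
3. Compute $\hat M_k=\hat Q_0^T\hat D_k\cdots\hat D_2\hat Q_1$ for $1\le k\le 2r$, where $\hat M_1=\hat Q_0^T\hat Q_1$. Let $\hat m$ be the sample average of $\psi(z)$.
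4. Over a finite $n^{-1/2}$-net in $\Theta$, minimize
$$\mathcal L(\vartheta)=\|\hat m-m(\vartheta)\|+\sum_{k=1}^{2r}t^{-k}\|\hat M_k-M_k(\vartheta)\|.$$
5. Output the $\Gamma$-coordinate of a minimizer.

Using matrix–vector products, Steps 1–3 take $O(np)$ operations. The net can be taken of size polynomial in $n$, independently of $p$. The algorithm never estimates an atom or a code.

## 4. Statement of Results

The results below hold for both the filter-based and the feature-based model. We assume $n\ge2r+1$, $p\ge r$, $0<\sigma\le1$, and $L\ge L_0(r,q)$ for a sufficiently large constant $L_0(r,q)$.

### 4.1. Minimax rate for classification

**Theorem 4.1** (Binary labels). *Over the class defined by A1–A3,*
$$\mathcal R\asymp\min\left\{1,\ \frac1n\Big(1+\frac{p\sigma^4}{n}\Big)^{K}\right\},\tag{1}$$
*where*

**(i)** *$K=r$ if $\omega$ is not almost surely constant, in particular for the logistic link;*

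**(ii)** *$K=2r$ for the probit link.*

*Algorithm 1 attains this rate.*

The two cases differ in what $(x',y)$ reveals about $\mathrm{Var}(a)$. A probit link smoothed by Gaussian noise is a rescaled probit link, so this variance is hidden. For nonconstant $\omega$, a third moment of $(x',y)$ reveals it. Knowing this one number halves the exponent.

### 4.2. Minimax rate for regression

**Theorem 4.2** (Linear responses). *Over the class defined by A1 and A4, formula (1) holds with $K=2r$. Over the subclass with $\mathbb Ee^2=1$, it holds with $K=r$. Algorithm 1 attains both rates.*

### 4.3. Estimation without a dictionary

The following is immediate from (1).

**Corollary 4.3.** *In Theorems 4.1 and 4.2, let $p$ and $\sigma$ vary as $n\to\infty$. Then $\mathcal R=O(1/n)$ if and only if $p\sigma^4=O(n)$. Moreover, $\mathcal R\to0$ if and only if $p\sigma^4=o(n^{1+1/K})$.*

The dictionary becomes impossible to estimate much earlier.

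**Proposition 4.4.** *In any of the above classes, fix all parameters except the orientation of $W=UW_0$. Let $U$ be uniformly distributed among $p\times r$ matrices with orthonormal columns. If $p\ge2(n+r+1)$, then every unit vector $\hat u$ computed from the data satisfies*
$$\mathbb E\|U^T\hat u\|^2\le \frac{Cn}{p\sigma^2}.$$

### 4.4. Information in a spiked Gram matrix

All our high-dimensional lower bounds follow from one statement. Gaussian vectors are arranged in levels, only neighboring levels interact, and only level zero is revealed.

**Theorem 4.5.** *Fix integers $d,K\ge1$, a bound $B$, and levels $\ell_1,\dots,\ell_d\in\{0,1,\dots\}$. Let $A_\theta$, $\theta\in[1,2]$, be a continuously differentiable family of positive semidefinite $d\times d$ matrices with $\|A_\theta\|,\|\dot A_\theta\|\le B$. Assume:*

**(a1)** *$(A_\theta)_{ij}=0$ whenever $|\ell_i-\ell_j|>1$;*

**(a2)** *$(\dot A_\theta)_{ij}=0$ whenever $\ell_i+\ell_j<K-1$.*

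*Let $G=[G_1,\dots,G_d]\in\mathbb R^{n\times d}$ and $N\in\mathbb R^{n\times p'}$ be independent standard Gaussian matrices. Let $P_\theta$ be the joint law of*
$$S=NN^T+\sigma^{-2}GA_\theta G^T\qquad\text{and}\qquad(G_j)_{\ell_j=0}.$$
*There is $C=C(d,K,B)$ such that, whenever $n\ge2$, $\sigma\le1$ and $p'\sigma^4\ge Cn$,*
$$\mathrm{TV}(P_\theta,P_{\theta'})\le C|\theta-\theta'|\left(1+\sqrt n\Big(\frac n{p'\sigma^4}\Big)^{K/2}\right).$$

## 5. Concluding Remarks

The auxiliary coefficient can be estimated far beyond the range in which the dictionary can be learned. Each additional atom multiplies the minimax risk by $1+p\sigma^4/n$, or by its square, until the risk reaches constant order.

Some questions remain open. We have not determined the classification rate for non-Gaussian codes, several classes, or growing $r$. The inequality in A2 is needed only for the upper bound with exponent $r$. Without it, our proofs place the logistic risk between the rates with exponents $r$ and $2r$. The root-$n$ criterion is then unchanged, but we do not know the exact rate.

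## Appendix A. Proof of the upper bounds

We first bound the error of the empirical moments. We then show that the moments determine $\Gamma$ stably.

**Lemma A.1** (Moment estimation). *We have $\mathbb E\|\hat m-m\|^2\le C/n$, and $\mathbb E\|\hat M_k-M_k\|^2\le Ct^{2k}/n$ for $1\le k\le2r$.*

*Proof.* The first bound holds because $\mathbb E\|\psi(z)\|^2\le C$.

Write $|w|_*^2=w^T\Xi w$. By A1 and the fourth moment bounds,
$$\|w^Tx\|_{L^4}\le C(\|W^Tw\|+\sigma\|w\|)\le C|w|_*,\qquad \mathbb E\|z\|^4\le C.$$
Hence, for fixed $w,w'\in\mathbb R^p$ and a unit vector $b\in\mathbb R^{q+1}$,
$$\mathbb E\big(w'^T(\hat D_j-D)w\big)^2\le \frac{C|w|_*^2|w'|_*^2}{n},\qquad 
\mathbb E\big(w'^T(\hat Q_j-Q)b\big)^2\le \frac{C|w'|_*^2}{n}.\tag{2}$$
Sum over the columns $w'$ of $\Xi^{1/2}$. Since $\operatorname{tr}\Xi^2\le C+p\sigma^4\le Cnt^2$, we get
$$\mathbb E|(\hat D_j-D)w|_*^2\le Ct^2|w|_*^2,\qquad \mathbb E|(\hat Q_j-Q)b|_*^2\le Ct^2.$$
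The matrices $Q,D,\Xi$ have bounded norm, and $D$ commutes with $\Xi$, so $|Dw|_*\le C|w|_*$. Put $w_1=\hat Q_1b$ and $w_j=\hat D_jw_{j-1}$. By independence of the batches, $\mathbb E|w_j|_*^2\le Ct^{2j}$.

Now telescope:
$$(\hat M_k-M_k)b=(\hat Q_0-Q)^Tw_k+\sum_{j=2}^kQ^TD^{k-j}(\hat D_j-D)w_{j-1}+Q^TD^{k-1}(\hat Q_1-Q)b.$$
By (2), applied conditionally, each coordinate of each term has second moment at most $Ct^{2k}/n$. ∎

For classification, let $\tau=\mathbb Ea^2\in[0,C]$ and
$$c=c(\tau)=\mathbb Eg'(a)=(2\pi)^{-1/2}\,\mathbb E(\omega+\tau)^{-1/2}.\tag{3}$$
By A3, the function $c$ is positive and twice continuously differentiable on $[0,\infty)$. The heat equation gives $\mathbb Eg'''(a)=2c'(\tau)$. For regression, set $c=1$. In both cases put
$$u=(ca,x'),\qquad M_0=\mathbb E[uu^T],\qquad\zeta=c\,\Gamma .$$
We call the entry $c^2\mathbb Ea^2$ of $M_0$ its *corner*.

**Lemma A.2** (Structure of the moments). *There are matrices $T\in\mathbb R^{r\times r}$, $R\in\mathbb R^{q\times q}$ and $F\in\mathbb R^{r\times(q+1)}$ of norm at most $C$, with $T,R\succeq I/C$, such that*
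$$M_k=F^TT^{k-1}F\quad(k\ge1),\qquad E:=M_0-F^TT^{-1}F=[\zeta,I_q]^TR\,[\zeta,I_q].\tag{4}$$
*Every entry of $M_0$ other than the corner is an entry of $m$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of the range of $W$. Put $v=U^TWh$ in the feature-based model and $v=U^Tx$ in the filter-based model. In both cases, $a-\Gamma^Tx'$ is linear in $v$, and $x-Uv$ is centered and independent of $z$.

Set $T=\mathbb E[vv^T]$ and $F=\mathbb E[vu^T]$. Their bounds follow from A1, and $DU=UT$. We have $\mathbb E[y(v,x')]=c\,\mathbb E[a(v,x')]$, by Stein's lemma for classification and directly for regression. This gives $Q=UF$, the formula for $M_k$, and the last assertion.

The matrix $E$ is the second moment of the residual of $u$ after linear regression on $v$. If $x'_\perp$ is the residual of $x'$, then the residual of $ca$ is $\zeta^Tx'_\perp$. Thus (4) holds with $R=\mathbb E[x'_\perp x_\perp'^T]$. Finally, for all $w$ and $b$,
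$$\mathbb E(w^Tx'-b^Tv)^2\ge\mathbb E(w^Tx'-b^TU^TWh)^2\ge\|w\|^2/L,$$
so $R\succeq I/L$. ∎

**Lemma A.3** (Stability). *Consider two points of $\Theta$, and mark the second by tildes. Suppose that*
$$\|m-\tilde m\|\le\delta,\qquad \|M_k-\tilde M_k\|\le\delta t^k\quad(1\le k\le2r).$$
*Then $\|\Gamma-\tilde\Gamma\|\le C\delta t^{2r}$. If $\omega$ is nonconstant (classification) or $\mathbb Ee^2=1$ at both points (regression), then $\|\Gamma-\tilde\Gamma\|\le C\delta t^r$.*

*Proof. Step 1: the exponent $2r$.* The polynomial
$$\det(I-sT^{-1})\det(I-s\tilde T^{-1})=1+\sum_{k=1}^{2r}\chi_ks^k$$
has bounded coefficients and annihilates both $T$ and $\tilde T$. Hence $F^TT^{-1}F=-\sum_k\chi_kM_k$, and the same identity holds with tildes and the same coefficients. These two matrices therefore differ by at most $C\delta t^{2r}$. By Lemma A.2, the same is true of the blocks $R$ and $R\zeta$ of $E$, and hence of $\zeta$. This settles regression.

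For classification, (4) now shows that the corners $\tau c(\tau)^2$ differ by at most $C\delta t^{2r}$. By (3),
$$(\tau c^2)'=c\,(2\pi)^{-1/2}\,\mathbb E\big[\omega(\omega+\tau)^{-3/2}\big],$$
which is bounded away from zero on compact subsets of $[0,\infty)$. So $\tau$, $c$ and $\Gamma=\zeta/c$ each differ by at most $C\delta t^{2r}$.

*Step 2: the corner.* Under the additional hypothesis, we claim that
$$|c-\tilde c|+\|M_0-\tilde M_0\|\le C\delta.\tag{5}$$
For regression, the corner equals $\mathbb Ey^2-1$, and the claim follows.

For classification, let $b=\mathbb E[yx']=c\,\mathbb E[ax']$. Then $\|b\|\ge1/C$ by A2, and $\mathrm{Cov}(a,b^Tx')=\|b\|^2/c$. Gaussian integration by parts gives
$$\mathbb E[y(b^Tx')^3]=3\|b\|^2\,\mathbb E(b^Tx')^2+\|b\|^6\,\frac{2c'(\tau)}{c(\tau)^3}.$$
Hence $c'/c^3$ is a Lipschitz function of $m$. Writing $\mu_j=\mathbb E(\omega+\tau)^{-j/2}$, we obtain from (3)
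$$\Big(\frac{c'}{c^3}\Big)'=\frac{cc''-3c'^2}{c^4}=\frac{3(\mu_1\mu_5-\mu_3^2)}{8\pi c^4}.$$
This is strictly positive by Cauchy–Schwarz, because $\omega$ is nonconstant. By compactness, $|\tau-\tilde\tau|\le C\delta$, which proves (5).

*Step 3: the exponent $r$.* Write $\zeta-\tilde\zeta=\Delta\,w$ with $\Delta\ge0$ and $\|w\|=1$. Let $B$ be the $(q+1)\times2$ matrix with columns $(1,-\zeta)$ and $(0,w)$. By (4),
$$B^TEB=(w^TRw)\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad 
B^T\tilde EB=(w^T\tilde Rw)\begin{pmatrix}\Delta^2&-\Delta\\-\Delta&1\end{pmatrix}.$$
Therefore
$$\det\big(B^T(E-\tilde E)B\big)=-(w^TRw)(w^T\tilde Rw)\Delta^2.\tag{6}$$

For small $s$, define the $2\times2$ matrix
$$\Psi(s)=\sum_{k\ge0}s^kB^T(M_k-\tilde M_k)B.$$
By (4), $\sum_{k\ge0}s^kM_k=E+F^TT^{-1}(I-sT)^{-1}F$. Thus, with $\mathbf T=\operatorname{diag}(T,\tilde T)$ and suitable $2r\times2$ matrices $F_1,F_2$,
$$\Psi(s)=B^T(E-\tilde E)B+F_1^T(I-s\mathbf T)^{-1}F_2.$$
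The Schur complement formula gives
$$\det(I-s\mathbf T)\det\Psi(s)=\det\begin{pmatrix}I-s\mathbf T&-F_2\\F_1^T&B^T(E-\tilde E)B\end{pmatrix}.$$

We compare the coefficients of $s^{2r}$. On the right, the coefficient is $\det\mathbf T$ times (6), so its absolute value is at least $\Delta^2/C$. On the left, by (5) and the hypothesis, its absolute value is at most
$$C\sum_{k+l\le2r}\|M_k-\tilde M_k\|\,\|M_l-\tilde M_l\|\le C\delta^2t^{2r}.$$
Hence $\Delta\le C\delta t^r$. Together with (5), this proves the bound for $\Gamma=\zeta/c$. ∎

***Proof of the upper bounds in Theorems 4.1 and 4.2.*** The moments $m$ and $M_k$ are polynomials in $\vartheta,\sigma^2,c(\tau),c'(\tau)$, and $\tau$ is a polynomial in $\vartheta,\sigma^2$. They are therefore Lipschitz on $\Theta$, uniformly in $p$ and $\sigma$.

Let $\vartheta^\star$ be the true parameter and $\hat\vartheta$ the minimizer in Algorithm 1. Then $\mathcal L(\hat\vartheta)\le\mathcal L(\vartheta^\star)+Cn^{-1/2}$. By the triangle inequality, Lemma A.3 applies to this pair with $\delta=2\mathcal L(\vartheta^\star)+Cn^{-1/2}$. Lemma A.1 gives $\mathbb E\delta^2\le C/n$, so the risk is at most $Ct^{2K}/n$. It is also at most $4L^2$. ∎

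## Appendix B. Proof of Theorem 4.5

In this appendix, constants depend on $d,K,B$. Put
$$V=NN^T,\qquad \nu=p'-n-1,\qquad \rho=\sqrt{n/\nu},\qquad \eta=\rho/\sigma^2,$$
$$H=\nu V^{-1},\qquad J=(I-H)/\rho .$$
By the hypothesis, we may assume $\nu\ge p'/2$ and $\rho\le\eta\le1$. The inverse Wishart mean is $\mathbb EV^{-1}=I/\nu$, so $\mathbb EJ=0$.

The Wishart density $w(V)$ is proportional to $\det(V)^{\nu/2}e^{-\operatorname{tr}V/2}$ on the positive definite cone, and zero elsewhere. Differentiation gives
$$d\log w=-\frac\rho2\operatorname{tr}(J\,dV),\qquad dJ=\frac{\rho}{n}\,H\,(dV)\,H.\tag{7}$$

**Lemma B.1.** *Fix an integer $k\ge0$. If $p'/n$ exceeds a constant depending on $k$, then*
$$\mathbb E\|J\|^k\le C_k,\qquad\|\operatorname{tr}J^k-\mathbb E\operatorname{tr}J^k\|_{L^4}\le C_k.$$

*Proof.* We use three standard facts.

- With probability at least $1-2e^{-s^2/2}$, all singular values of $N$ lie within $\sqrt n+s$ of $\sqrt{p'}$ [DS01, Thm. II.13].
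- For $s\ge1$ and $p'-n\ge4$, we have $\mathbb P\big(\|V^{-1}\|^{1/2}\ge 3s\sqrt{p'}/(p'-n+1)\big)\le s^{-(p'-n)}$ [HMT11, Prop. 10.4].
- A Gaussian Sobolev function $f$ satisfies $\|f-\mathbb Ef\|_{L^4}\le C\|\nabla f\|_{L^4}$ with an absolute constant [Pis86, Thm. 2.2].

By the first two facts, $\|V-\nu I\|/\sqrt{np'}$ and $p'\|V^{-1}\|$ have bounded moments of any prescribed order once $p'/n$ is large enough. Since $J=V^{-1}(V-\nu I)/\rho$, so do $\|J\|$ and $\|H\|$.

By (7), for $k\ge1$,
$$\|\nabla_N\operatorname{tr}J^k\|_F^2=\Big\|\frac{2k\rho}{n}J^{k-1}H^2N\Big\|_F^2=\frac{4k^2}{n}\operatorname{tr}(J^{2k-2}H^3)\le4k^2\|J\|^{2k-2}\|H\|^3.$$
The function $\operatorname{tr}J^k$ is smooth off the set of rank-deficient $N$. This algebraic set has codimension at least two, so almost every line parallel to a coordinate axis avoids it. The function and its gradient lie in $L^4$, so it is a Sobolev function, and the third fact applies. ∎

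Fix $\theta$ and write $A=A_\theta$. Let $\mathcal F$ be the $\sigma$-field generated by $S$ and the columns of level zero. For a random variable $Z$, let $[Z]$ be the standard deviation of $\mathbb E[Z\mid\mathcal F]$. This is a seminorm, bounded by the standard deviation of $Z$. Define
$$\phi(k,l)=\max\big\{[G_i^TJ^sG_j]:\ 0\le s\le k,\ \ell_i+\ell_j\ge l\big\},$$
with $\max\emptyset=0$. The next lemma gains a factor $\eta$ for each step toward level zero.

**Lemma B.2.** *For $0\le k\le K$ and $l\ge1$,*
$$\phi(k,0)\le C\sqrt n,\qquad \phi(k,l)\le C\big(\eta\,\phi(k+1,l-1)+1\big).$$

*Proof.* Given $V$, the variable $G_i^TJ^sG_j$ has mean $\mathbf 1(i=j)\operatorname{tr}J^s$ and variance at most $2n\|J\|^{2s}$. Lemma B.1 gives the first bound.

For the second, let $s\le k$ and $\ell_i+\ell_j\ge l$. By symmetry we may assume $\ell_j\ge1$, so that $G_j$ is not observed. The joint density of $(G,S)$ is
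$$f_\theta(G,S)\propto e^{-\|G\|_F^2/2}\,w(S-\sigma^{-2}GAG^T).$$
We integrate by parts in $G_j$, holding $S$ and the other columns fixed. Thus $V$, $H$ and $J$ are now functions of $G_j$.

Put $b=\sum_{j'}A_{j'j}G_{j'}$. A variation $dG_j$ produces
$$dV=-\sigma^{-2}\big(dG_j\,b^T+b\,dG_j^T\big).$$
By (7), and since $H$ commutes with $J$,
$$\nabla_{G_j}\log f_\theta=-G_j+\eta Jb,$$
$$\operatorname{div}_{G_j}(J^sG_i)=\mathbf 1(i=j)\operatorname{tr}J^s-\frac\eta n\sum_{u=0}^{s-1}\Big(\operatorname{tr}(J^uH)\,G_i^TJ^{s-1-u}Hb+G_i^TJ^{s-1}H^2b\Big).$$
The vector field $f_\theta J^sG_i$, extended by zero, is continuously differentiable when $\nu/2>s+1$. It and its derivatives decay rapidly in $G_j$, because $0\preceq V\preceq S$ on its support. Its divergence therefore integrates to zero. Integrating also over the other unobserved columns gives
$$\mathbb E[G_i^TJ^sG_j\mid\mathcal F]=\mathbb E\big[\eta\,G_i^TJ^{s+1}b+\operatorname{div}_{G_j}(J^sG_i)\ \big|\ \mathcal F\big].$$

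Split each $\operatorname{tr}(J^uH)$ into its mean, which is $O(n)$, and its centered part. Recalling that $H=I-\rho J$, we obtain
$$\mathbb E[G_i^TJ^sG_j\mid\mathcal F]=\mathbb E\big[\eta\,G_i^TP(J)b+Z\ \big|\ \mathcal F\big].\tag{8}$$
Here $P$ is a deterministic polynomial of degree at most $s+1$ with bounded coefficients, and
$$Z=\mathbf 1(i=j)\operatorname{tr}J^s-\frac\eta n\sum_{u=0}^{s-1}\big(\operatorname{tr}(J^uH)-\mathbb E\operatorname{tr}(J^uH)\big)\,G_i^TJ^{s-1-u}Hb.$$
By Lemma B.1, the centered traces have bounded $L^4$ norm, and the quadratic forms have $L^4$ norm $O(n)$. Hence $[Z]\le C$.

By (a1), $b$ is a bounded linear combination of columns of level at least $\ell_j-1$. Thus $[G_i^TP(J)b]\le C\phi(k+1,l-1)$, and (8) proves the claim. ∎

***Proof of Theorem 4.5.*** Iterating Lemma B.2 and using $\eta\le1$ gives
$$\phi(1,K-1)\le C(\sqrt n\,\eta^{K-1}+1).$$
By (7),
$$\partial_\theta\log f_\theta=\frac\eta2\sum_{i,j}(\dot A_\theta)_{ij}\,G_i^TJG_j.$$
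This has mean zero, since $\mathbb EJ=0$ and $J$ is independent of $G$. By (a2),
$$\mathbb E\big|\mathbb E[\partial_\theta\log f_\theta\mid\mathcal F]\big|\le[\partial_\theta\log f_\theta]\le C\eta\,\phi(1,K-1)\le C(\sqrt n\,\eta^K+1).$$
The density of $P_\theta$ is the integral of $f_\theta$ over the unobserved columns. By Fubini's theorem, $2\,\mathrm{TV}(P_\theta,P_{\theta'})$ is at most the integral of the left-hand side between $\theta$ and $\theta'$. Since $\eta^2\le2n/(p'\sigma^4)$, the theorem follows. ∎

## Appendix C. Proof of the lower bounds and Proposition 4.4

Let $W=UW_0$, where $O=[U,U_\perp]$ is a Haar orthogonal matrix. Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$, and put $Y=XU$. In both models,
$$X=[Y,\ \sigma N]\,O^T,\qquad XX^T=YY^T+\sigma^2NN^T,\tag{9}$$
where $N$ is a standard Gaussian $n\times(p-r)$ matrix. The three objects $N$, $O$ and $(Y,(x_i',y_i)_i)$ are independent.

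Two $n\times p$ matrices with the same Gram matrix differ by an orthogonal factor on the right. Hence, given $Y$, $N$ and $(x_i',y_i)_i$, the law of $X$ depends only on $XX^T$. The data can therefore be simulated from $XX^T$ and $(x_i',y_i)_i$ without knowing the parameters.

***Proof of the lower bounds in Theorems 4.1 and 4.2.*** We may take $q=1$, since any further covariates can be independent standard normals with coefficient zero. We use Le Cam's inequality: if $\Gamma$ is constant under each of two priors, the two values differ by $\Delta$, and the resulting data laws have $\mathrm{TV}\le1/2$, then $\mathcal R\ge\Delta^2/16$.

*The parametric regime.* Suppose $p\sigma^4\le C_1n$, where $C_1$ is a large constant. The claimed rate is then of order $1/n$. Fix $W$, and take $\Sigma=I$, $\beta=0$ and $\Gamma\in\{1,1+\Delta\}$.

For regression with standard normal noise, the Kullback–Leibler divergence is $n\Delta^2/2$. For classification it is at most $n\Delta^2\,\mathbb E[\omega^{-1}]/2$, as one sees by revealing $\omega_i$ and $a_i+\sqrt{\omega_i}e_i$. Pinsker's inequality allows $\Delta\asymp n^{-1/2}$.

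*A chain of atoms.* Now suppose $p\sigma^4>C_1n$. Let $\xi_0,\dots,\xi_r$ be independent standard normals. For $\theta\in[1,2]$ and an index $j_*$ specified below, put
$$v_j=\Lambda(\xi_{j-1}-\theta_j\xi_j)\quad(1\le j\le r),\qquad\theta_{j_*}=\theta,\quad\theta_j=1\ \ (j\ne j_*).$$
Both $(v,\xi_0)$ and $(v,\xi_r)$ are invertible linear images of $(\xi_0,\dots,\xi_r)$. We may therefore fix $\Lambda=\Lambda(r)$ so that
$$\mathrm{Cov}(v\mid\xi_0)\succeq2I,\qquad\mathrm{Cov}(v\mid\xi_r)\succeq2I\qquad\text{for all }\theta\in[1,2].$$
When $j_*=r$, the kernel of the map $\xi\mapsto v$ is spanned by $(\theta,\dots,\theta,1)$, and so
$$\varrho(\theta):=\mathrm{Var}(\xi_0\mid v)=\frac{\theta^2}{r\theta^2+1}.$$

We define $(x',y)$ in three cases. In each, the activation has the form $\beta^Tv+\Gamma x'$.

1. *Nonconstant $\omega$, or known noise variance ($K=r$).* Take $j_*=\lceil r/2\rceil$, $x'=\xi_r$ and $a=\xi_0+\xi_r$. Generate $y$ from $a$, using standard normal noise for regression. Telescoping gives
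$$a=\Lambda^{-1}\Big(\sum_{j\le j_*}v_j+\theta\sum_{j>j_*}v_j\Big)+(1+\theta)x',$$
so $\Gamma=1+\theta$. Give $\xi_j$ the level $\min(j,r-j)$.

2. *Probit link ($K=2r$).* Take $j_*=r$, let $x'$ be an independent standard normal, and set $y=\mathbf 1(\xi_0+x'>0)$. With $\Gamma=\varrho^{-1/2}$, Gaussian regression gives $\Gamma\xi_0=\beta^Tv+e$, where $e\sim N(0,1)$ is independent of $(v,x')$. Thus $y=\mathbf 1(\beta^Tv+\Gamma x'+e>0)$. Give $\xi_j$ the level $j$.

3. *Unknown noise variance ($K=2r$).* Take $j_*=r$ and $y=\xi_0$. Let $x'$ be $\xi_0$ plus an independent standard normal. Regressing $y$ on $(v,x')$ gives $\Gamma=\varrho/(1+\varrho)$ and an independent Gaussian residual. Give $\xi_j$ the level $j$.

In every case, $|d\Gamma/d\theta|\ge1/C$ and $\mathrm{Cov}(v\mid x')\succeq2I$. Moreover, $(x',y)$ is generated from the level-zero variables and independent randomness by a rule that does not involve $\theta$.

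*Embedding in the two models.* Take $W=U$, uniformly distributed.

- In the feature-based model, let $h=v$. Then $U^Tx=v+\sigma\bar\varepsilon$, where $\bar\varepsilon\sim N(0,I_r)$ is independent of the variables above.
- In the filter-based model, let $(h,x')$ be centered Gaussian with covariance $\mathrm{Cov}(v,x')-\operatorname{diag}(\sigma^2I_r,0)$, where $\mathrm{Cov}(v,x')$ is the joint covariance matrix. Then $(U^Tx,x',y)$ has the law of $(v,x',y)$.

Since $\mathrm{Cov}(v\mid x')-\sigma^2I\succeq I$ and $\mathrm{Var}(x')\ge1$, these covariance matrices are uniformly well conditioned. In cases 1 and 2 we also have $\mathbb E[ax']\ge1$. All the relevant assumptions therefore hold when $L\ge L_0(r,q)$.

*Application of Theorem 4.5.* Give $\bar\varepsilon_j$ the level one above the smaller of the levels of $\xi_{j-1}$ and $\xi_j$. Let $\lambda_j$ be the coefficient vector of $(U^Tx)_j=v_j+\iota\sigma\bar\varepsilon_j$ with respect to $(\xi,\bar\varepsilon)$. Let the rows of $G$ be $n$ independent copies of $(\xi,\bar\varepsilon)$. Then
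$$YY^T=GA_\theta G^T,\qquad A_\theta=\sum_{j=1}^r\lambda_j\lambda_j^T.$$
Each $\lambda_j$ is supported on two consecutive levels, so (a1) holds.

A nonzero entry of $\dot A_\theta$ pairs $\xi_{j_*}$ with one of $\xi_{j_*-1}$, $\xi_{j_*}$ and $\bar\varepsilon_{j_*}$. Among these three, $\xi_{j_*-1}$ has minimal level. In each case the levels of $\xi_{j_*-1}$ and $\xi_{j_*}$ sum to $K-1$, so (a2) holds.

Apply Theorem 4.5 with $p'=p-r$, which is permitted when $C_1$ is large. By (9) and the simulation argument following it, the data laws at $\theta=1$ and $\theta=1+\delta$ satisfy
$$\mathrm{TV}\le C\delta\,(1+\sqrt n\,t^{-K}).$$
We can choose $\delta\asymp\min\{1,t^K/\sqrt n\}$ so that $\delta\le1$ and this bound is at most $1/2$. The two values of $\Gamma$ then differ by at least $\delta/C$. Le Cam's inequality gives the lower bound in (1). ∎

***Proof of Proposition 4.4.*** Let $\Pi=X^T(XX^T)^{-1}X$ be the projection onto the row space of $X$. By (9), independence, and the inverse Wishart mean,
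$$\mathbb E\|\Pi U\|_F^2=\mathbb E\operatorname{tr}\big(Y^T(XX^T)^{-1}Y\big)\le\frac{\mathbb E\|Y\|_F^2}{\sigma^2(p-r-n-1)}\le\frac{Cn}{p\sigma^2}.$$
Given the data, the law of $U$ is invariant under rotations of $\ker X$, which has dimension $p-n$. Hence
$$\mathbb E\|U^T(I-\Pi)\hat u\|^2\le \frac r{p-n}.$$
The claim follows from $\|U^T\hat u\|^2\le2\|\Pi U\|_F^2+2\|U^T(I-\Pi)\hat u\|^2$. ∎
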